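\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mydiv}[2]{\mathrm{div}(#1,#2)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The Cost of Guarding Division under Fair-Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's fair-satisfiability semantics lets a polynomial solver accept
division by replacing each atom that divides with a quantifier-free polynomial
formula in the same variables. This paper asks how short the replacement can
be. Length counts occurrences of variables and constants, with powers written
out and no sharing of subterms. For $n\ge2$ variables, $1\le k\le n$ quantifier
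blocks and any $s\ge 6nk^k$, we construct an atom with one denominator, of
length at most $s$, for which every correct replacement has length
$\Omega(kns)$. Guards of length $O(kns)$ always suffice. So the worst-case cost
of the semantics, relative to the usual guard ``denominator $\neq0$'', is a
factor of $\Theta(kn)$. We also give a universal formula of length $O(m)$ whose
shortest universal translation with at most $rm+1$ variables has length
$\Theta(rm^{1+1/r})$, for each integer $1\le r\le\ln m$, whether or not the
translation works atom by atom.
\end{abstract}

\section{Introduction}
\label{section:intro}

The question studied in this paper is how much longer a formula of real algebra
must become when its divisions are removed according to the \emph{fair-SAT}
semantics of Brown \cite{Brown}. The usual treatment of a denominator $p$ is to
clear it and add the guard $p\neq0$. That guard costs one copy of $p$, but it
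behaves badly under negation and quantification. Brown's translation algorithm
repairs this by adding a guard for every quantifier block, which tests whether
the variables assigned so far have made $p$ identically zero. The algorithm
builds these guards from coefficients of $p$ and allows them to be simplified.
It is left open how much a simplifier, or a different algorithm with the same
specification, could save.

We determine the answer in the worst case, for formulas written without shared
subterms or exponents. With $n$ variables and $k$ blocks, $O(kn)$ copies of the
denominator are always enough. For suitable denominators, of any length from
about $nk^k$ upward, no quantifier-free formula in the same variables does
better by more than a constant factor, whatever polynomials it uses.

The rest of this section reviews earlier work on guards and on lower bounds.
Section~\ref{section:results} defines what is being measured and states the
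results. Section~\ref{section:guard} gives the procedure that achieves the
upper bound, and Section~\ref{section:hard} constructs the denominators on
which it cannot be beaten. The proofs follow in Sections~\ref{section:lower}
and~\ref{section:correct}. Most of the work goes into showing that a polynomial
paid for at one block cannot be reused at another.

\subsection{Guarding divisions --- existing approaches}

Davenport, England, McCallum and Uncu \cite{DEMU} discuss rational functions in
quantifier elimination. They point out that requiring denominators to be
non-zero is inadequate under universal quantifiers. Leaving division by zero
uninterpreted, as SMT-LIB does, makes quantified problems undecidable
\cite{Brown,Jovanovic}. Fair-SAT avoids both difficulties, but \cite{Brown}
gives no bounds on the size of its translation. Before simplification that size
can be exponential: the term $\prod_{i=1}^m(u_iy_i+v_i)$ has $2^m$ coefficients
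as a polynomial in the $y_i$.

This particular growth is avoidable. Heintz and Schnorr \cite{HS} showed that
membership of the zero polynomial in a parametrized family can be tested by
evaluation at a few points, and Koiran \cite{Koiran} used such points to
eliminate generic quantifiers. Our upper bound is an application of their idea.
The contribution of this paper is that the resulting guards are optimal.

\subsection{Why existing lower bounds are not enough}

Lower bounds over the reals are often obtained by counting connected
components, as in the work of Ben-Or \cite{BenOr}, which is also the source of
the idea of using permutations as a hard set. On our examples, the classical
bounds on components in terms of degree \cite{Warren,PollackRoy} give no more
than the length $s$ of the denominator, and Ben-Or's theorem gives
$\Omega(n\log s)$.

Quadratic lower bounds are known for arithmetic formulas that compute a given
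polynomial \cite{Kalorkoti,CKSV}. Recently Sheshadri \cite{Sheshadri} and Kumar
and Volk \cite{KV} obtained one for determinantal complexity, by applying the
multihomogeneous B\'ezout theorem to a bilinear system that encodes a gradient.
These results do not apply directly, since a guard has to define a set and may
use any polynomials and any boolean structure to do so. However,
Lemma~\ref{lemma:critical} below is their count, adapted to terms. We combine
it with a standard perturbation argument, as in \cite{PollackRoy}, to bound
components in terms of length.

That accounts for the factor $n$. It does not account for the factor $k$.
Indeed, for a single polynomial, Sheshadri \cite{Ceiling} shows that a broad
class of such counts stops at degree times number of variables. To get further
we split the polynomials of an arbitrary replacement into $k$ disjoint classes,
and force each class to meet the counting bound by itself.

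\section{How short can a translation be?}
\label{section:results}

\subsection{Length and fair replacements}

Terms are built from variables and real constants using $+$, $-$, $\cdot$ and
$\mydiv{\cdot}{\cdot}$. They need not be expanded. A power abbreviates a
repeated product.

\begin{definition}[length]
The \emph{length} $|T|$ of a term $T$ is the number of occurrences of variables
and constants in it. The length of a formula is the total length of the terms
on the two sides of its atoms.
\end{definition}

Substituting constants for variables does not change length. The degree of a
division-free term in a variable is at most the number of occurrences of that
variable.

We recall what we need from \cite{Brown}. Let $F$ be a prenex formula that is
\emph{positive}, meaning that its atoms are combined by $\wedge$ and $\vee$
only. Order its variables $x_1\prec\dots\prec x_n$, with the free variables
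first and then the quantifier blocks $B_1,\dots,B_k$ from the outside in. An
atom $A$ is \emph{legal} at $(\gamma_1,\dots,\gamma_t)$ if this assignment
extends to a point of $\R^n$ at which $A$ evaluates without division by zero.
If the only denominator in $A$ is a polynomial $p$, then $A$ is illegal exactly
when $p$ is \emph{nullified}, that is, when it becomes the zero polynomial in
the unassigned variables. We consider only atoms that are legal somewhere.

\begin{definition}[fair replacement]
If $A$ is illegal at $\gamma\in\R^n$, the \emph{culprit} at $\gamma$ is $x_t$,
where $t$ is least such that $A$ is illegal at $(\gamma_1,\dots,\gamma_t)$. A
\emph{fair replacement} for $A$ in $F$ is a quantifier-free, division-free
formula $H$ in $x_1,\dots,x_n$ such that
\begin{enumerate}
\item[(a)] where $A$ is illegal, $H$ is true if and only if the culprit is
universally quantified, and
\item[(b)] where $A$ is legal, $H$ and $A$ have the same truth value.
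\end{enumerate}
\end{definition}

This is the output specification of Brown's algorithm translate$(F,A)$. He
proves \cite[Section 5]{Brown} that replacing every atom in this way gives a
formula that is true at exactly those values of the free variables at which $F$
is fair-SAT. We need no other fact about fair-SAT.

\begin{example}
Let $F:=\forall u\exists v[\mydiv{1}{u\cdot v}>0]$. If $u=0$ the culprit is
$u$, so a fair replacement must be true. If $u\ne0$ and $v=0$ the culprit is
$v$, so it must be false. Thus $u=0\vee u\cdot v>0$ is a fair replacement, and
its length is $5$.
\end{example}

\subsection{The results}

Our main result is a lower bound. The hard input has one division and rational
constants, while the replacement may use arbitrary real constants and boolean
connectives.

\begin{theorem}
\label{theorem:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$,
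$1\le k\le n$ and $s\ge6nk^k$ be integers. Then there is a prenex formula with
at most $n$ variables and at most $k$ quantifier blocks, whose only atom is
$\mydiv{1}{p}\ne0$ with $p$ division-free and $|p|\le s$, such that every fair
replacement for this atom has length at least $c_0kns$.
\end{theorem}

The matching upper bound holds for all atoms, including those with nested
divisions. It starts from the usual guarded form $P\ne0\wedge A^*$ of an atom
$A$. Here $P$ is a division-free term that vanishes at exactly the points of
$\R^n$ where $A$ is illegal, and $A^*$ is a division-free atom that agrees with
$A$ elsewhere. The clearing procedure of \cite{Brown} provides such a pair,
with $P$ the product of the denominators it clears.

\begin{theorem}
\label{theorem:upper}
Let $F$ be a positive prenex formula with $n$ variables and $k$ quantifier
blocks. An atom of $F$ with guarded form $P\ne0\wedge A^*$, where $|P|=s$, has
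a fair replacement of length at most $|A^*|+(2kn+1)(s+1)$.
\end{theorem}

The atom in Theorem~\ref{theorem:lower} has guarded form $p\ne0\wedge1\ne0$. So
for $n\ge2$ and $1\le k\le n$, the worst-case ratio between the length of a
shortest fair replacement and the length of the usual guarded form is
$\Theta(kn)$. If the number of blocks is unrestricted, it is $\Theta(n^2)$.

One might hope to do better by rewriting the whole formula at once, or by
adding variables to a block. The next theorem says exactly how much this helps
for the formula
\[
F_m:=\forall y\,[\mydiv{1}{p_m}\ne0],\qquad
p_m:=\prod_{l=1}^m(y-x_l)-\prod_{l=0}^{m-1}(y-l),
\]
which has length $4m+2$. A \emph{universal translation} of $F_m$ is a formula
$\forall w[\Phi(x,w)]$, where $w$ is a tuple of variables and $\Phi$ is
quantifier-free and division-free, that is true at exactly those $x\in\R^m$ at
which $F_m$ is fair-SAT.

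\begin{theorem}
\label{theorem:tradeoff}
Let $m\ge3$ and let $r$ be an integer with $1\le r\le\ln m$. A shortest
universal translation of $F_m$ with at most $rm+1$ variables, free and bound
together, has length $\Theta(rm^{1+1/r})$, with absolute implied constants.
With no limit on the number of variables, a shortest one has length
$\Theta(m\log m)$.
\end{theorem}

Brown's whole-formula algorithm translate$(F)$ is specified to keep the
variables and blocks of its input. The case $r=1$ shows that any algorithm with
this specification has output of at least quadratic length on $F_m$. Naming a
shared subterm $T$ amounts to writing $\forall w[w\ne T\vee\cdots]$, so the
theorem also limits what sharing can achieve for $F_m$.

\section{Guarding without coefficients}
\label{section:guard}

Algorithm~\ref{algorithm:guard} assembles its guards exactly as Brown's
algorithm does. The difference is that it tests for nullification by
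evaluating $P$.

\begin{algorithm}[H]
\caption{guard$(F,P,A^*)$}
\label{algorithm:guard}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{positive prenex $F$ with $n$ variables and blocks $B_1,\dots,B_k$;
guarded form $P\ne0\wedge A^*$ of an atom $A$ of $F$, with $|P|=s$}
\Output{a formula that is a fair replacement for $A$ with probability at least
$(1-1/(4s^2))^k$}
\For{$i$ from $1$ to $k$}{
  choose $2n$ independent, uniformly random assignments of values in
  $\{1,\dots,4s^2\}$ to the variables of $B_i,\dots,B_k$\;
  let $G_i$ be the conjunction of the $2n$ resulting instances of $P=0$\;
}
let $G_{k+1}$ be $P=0$, and let $H=A^*$\;
\For{$i$ from $k+1$ down to $1$}{
  if $i>1$ and $B_{i-1}$ is universal, set $H=G_i\vee H$; otherwise set
  $H=\neg G_i\wedge H$\;
}
return $H$\;
\end{algorithm}

The output consists of $A^*$ and $2kn+1$ atoms of length $s+1$, and the new
constants have $O(\log s)$ bits. So Theorem~\ref{theorem:upper} follows from the
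correctness of the algorithm, which is proved in Section~\ref{section:correct}.

\section{Constructing hard denominators}
\label{section:hard}

Both constructions in this section use a univariate polynomial with many real
preimages. For positive integers $d$ and $U$, let
\[
g(x):=(U+1)\prod_{i=1}^d(x-2i).
\]
This term has length $2d+1$. At $x=1,3,\dots,2d+1$ its values alternate in sign
and exceed $U$ in absolute value. Hence $g$ takes each of the values
$1,\dots,U$ at exactly $d$ real points.

\subsection{A hard denominator ... one block}
\label{section:one}

Take $U=m$, and consider $\forall y[\mydiv{1}{p}\ne0]$, where
\begin{equation}
\label{eq:one}
p:=\prod_{l=1}^m\bigl(y-g(x_l)\bigr)-\prod_{l=1}^m(y-l),
\qquad |p|=2md+4m\le6md.
\end{equation}
The free variables nullify $p$ exactly when $g(x_1),\dots,g(x_m)$ is a
permutation of $1,\dots,m$. This happens at $m!\,d^m$ points. A fair replacement
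is false above these points and true everywhere else. We will see that
isolating $T$ points of $\R^m$ takes length $\Omega(mT^{1/m})$, which here is
$\Omega(m|p|)$.

It is not enough to give each of $k$ blocks its own set of this kind. That
multiplies $T$ by $k$, and almost all of the factor is lost in the $m$th root.
There is also no room in the denominator for $k$ copies of \eqref{eq:one}.

\subsection{A hard denominator ... many blocks}
\label{section:many}

We use one copy of a set like the one above, and let parameters move it. The
$j$th block reads the parameters from the \emph{direction} of a vector $t_j$ of
free variables. The set therefore stays in place as $t_j$ shrinks to zero along
a ray. Its possible positions will be so numerous that no short polynomial can
vanish on all of them.

Fix positive integers $k,c,d$, and put
\[
m=ck,\qquad S=2m+c,\qquad K=2k^2,\qquad E=K^{2k},\qquad U=(S+1)K.
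\]
The parameters are two vectors $\tau,\sigma\in\R^c$. Write each
$l\in\{1,\dots,2m\}$ as $l=2k(\rho-1)+\iota$ with $1\le\rho\le c$ and
$1\le\iota\le2k$. Let $h_l(\tau)$ be the polynomial in $\tau_\rho$, of degree
less than $E$, whose value at each integer $0\le\tau_\rho<E$ is the $\iota$th
base-$K$ digit of $\tau_\rho$. It exists by interpolation and has rational
coefficients. Define
\[
\Delta(x,\tau,\sigma,z):=
\prod_{l=1}^{2m}\bigl(z-g(x_l)+h_l(\tau)\bigr)\prod_{\rho=1}^c(z-\sigma_\rho)
-\prod_{i=1}^S(z-iK).
\]

\begin{definition}
A real number $\xi$ has \emph{slot} $i\in\{1,\dots,S\}$ and \emph{digit}
$\nu\in\{0,\dots,K-1\}$ if $g(\xi)=iK+\nu$. A point of $\R^{2m}$ is
\emph{admissible} if its coordinates all have slots and these slots are
distinct. Its \emph{type} consists of its vector of $2m$ digits and its set of
$c$ unused slots.
\end{definition}

Exactly $d$ real numbers have any given slot and digit. Given a type, choose
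$\tau$ so that the $h_l(\tau)$ are its digits, and let $\sigma$ list the numbers
$iK$ for its unused slots $i$. We call $(\tau,\sigma)$ a \emph{code} for the
type. Comparing the roots of the two monic products in $\Delta$ gives, for such
a code,
\begin{equation}
\label{eq:type}
\Delta(x,\tau,\sigma,\cdot)\equiv0
\quad\Longleftrightarrow\quad
x\text{ is admissible and has the given type.}
\end{equation}

Next we homogenize in the parameters. For a scalar $\alpha$ and $c$-tuples
$\beta,\beta'$, let
\[
\hat\Delta\bigl(x,(\alpha,\beta,\beta'),z\bigr):=
\alpha^{ES}\Delta(x,\beta/\alpha,\beta'/\alpha,z).
\]
We write this without divisions by multiplying each factor of $\Delta$ by
$\alpha^E$. The three kinds of factor become
\begin{equation}
\label{eq:factors}
\alpha^E(z-g(x_l))+\alpha^Eh_l(\beta/\alpha),\qquad
\alpha^Ez-\alpha^{E-1}\beta'_\rho,\qquad
\alpha^E(z-iK),
\end{equation}
where $\alpha^Eh_l(\beta/\alpha)$ is written as a linear combination of $E$
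monomials of degree $E$. Note that $\hat\Delta(x,0,z)=0$.

\begin{definition}
The formula $F_{k,c,d}$ has free variables $x_1,\dots,x_{2m}$ and
$t_1,\dots,t_k$, where each $t_j=(a_j,b_j,b'_j)$ is a tuple of $1+c+c$
variables. It is
\[
\forall y_1\,\exists y_2\,\forall y_3\cdots\mathsf{Q}\,y_k,z\;
[\mydiv{1}{p}\ne0],
\qquad p:=\hat\Delta(x,\;y_1t_1+\dots+y_kt_k,\;z).
\]
The $k$ blocks alternate, starting with $\forall$, and $z$ follows $y_k$ in the
last block.
\end{definition}

This formula has $4m+2k+1\le7m$ variables. Each component of $\sum_jy_jt_j$ has
length $2k$. So in $p$ the factors \eqref{eq:factors} have lengths at most
$2kE+2d+2+E(2kE+1)$, $4kE+1$ and $2kE+2$. There are $2m$, $c\le m$ and
$S\le3m$ of them respectively. Since $E\ge4$,
\begin{equation}
\label{eq:length}
|p|\le4md+m(4kE^2+14kE+2E+11)\le4md+9mkE^2.
\end{equation}
For large $d$, then, $p$ has length $O(md)$ however many blocks there are. Its
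replacements must nevertheless grow with $k$.

\begin{theorem}
\label{theorem:many}
Every fair replacement for the atom of $F_{k,c,d}$ has length at least
$km^2d/(200e)$.
\end{theorem}

\section{Proving the lower bounds}
\label{section:lower}

We first bound the number of cells that short terms can produce, and then apply
the bound to the formulas above. All terms in the first subsection are
division-free. We use $m!\ge(m/e)^m$ throughout.

\subsection{Counting cells}

We need the multihomogeneous B\'ezout theorem \cite{MS} in the following form.
Split the unknowns into groups of sizes $N_1,\dots,N_q$, and take
$N_1+\dots+N_q$ polynomial equations, the $i$th having degree at most $d_{ij}$
in group $j$. Then the number of isolated complex solutions is at most the
coefficient of $\prod_jX_j^{N_j}$ in $\prod_i\sum_jd_{ij}X_j$. The next lemma
uses it in the manner of \cite{Sheshadri,KV}.

\begin{lemma}
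\label{lemma:critical}
If $\phi$ is a term of length $M$ in $N\ge1$ variables and $w\in\C^N$, then
$\nabla\phi=w$ has at most $(4eM/N)^N$ isolated solutions in $\C^N$.
\end{lemma}

\begin{proof}
Represent $\phi$ by an acyclic multigraph with a source and a sink, as follows.
A variable or constant is one edge with that label. A sum is a parallel
composition and a product is a series composition. Negation negates the labels
of the edges leaving the source. Then $\phi$ is the sum, over all paths from
source to sink, of the product of the labels. By induction there are at most
$M+1$ vertices. Number them $0,\dots,\mu$ in topological order, so that
$\mu\le M$. Let $\ell_{ij}(x)$ be the sum of the labels on edges from $i$ to
$j$. It has degree at most one.

Put $v_0=u_\mu=1$, and consider the following system in the unknowns $x$,
$v=(v_1,\dots,v_\mu)$ and $u=(u_0,\dots,u_{\mu-1})$:
\begin{align*}
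v_j&=\textstyle\sum_{i<j}v_i\,\ell_{ij}(x) &&(1\le j\le\mu),\\
u_i&=\textstyle\sum_{j>i}\ell_{ij}(x)\,u_j &&(0\le i<\mu),\\
w_t&=\textstyle\sum_{i<j}v_i\,(\partial\ell_{ij}/\partial x_t)\,u_j
 &&(1\le t\le N).
\end{align*}
The first two lines determine $v$ and $u$ as polynomials in $x$: $v_j$ is the
sum over paths from $0$ to $j$, and $u_i$ is the sum over paths from $i$ to
$\mu$. By the product rule, the third line then says $\nabla\phi(x)=w$. So the
isolated solutions of the two systems correspond.

The three lines have degrees at most $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ in the
groups $(x,v,u)$. The number of isolated solutions is therefore at most the
coefficient of $X_1^NX_2^\mu X_3^\mu$ in
\[
(X_1+X_2)^\mu(X_1+X_3)^\mu(X_2+X_3)^N.
\]
Setting $X_2=X_3=1$ bounds this coefficient by
$2^N\binom{2\mu}{N}\le(4eM/N)^N$.
\end{proof}

\begin{definition}
A \emph{cell} of a list of terms $f_1,\dots,f_r$ in $N$ variables is a connected
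component of a non-empty set of the form
$\{x\in\R^N:\operatorname{sign}f_i(x)=\omega_i\text{ for all }i\}$, where
$\omega\in\{-1,0,1\}^r$. The \emph{terms of} a quantifier-free formula are the
differences of the two sides of its atoms.
\end{definition}

A formula has the same length as its terms together, and its truth value is
constant on each of their cells.

\begin{lemma}
\label{lemma:cells}
Terms in $N\ge1$ variables with total length $L\ge N$ have at most
$(100L/N)^N$ cells.
\end{lemma}

\begin{proof}
Semi-algebraic sets have finitely many components, so there are finitely many
cells. Choose a sample point in each. Choose $R$ larger than the norms of the
sample points, and $\varepsilon>0$ smaller than all non-zero values of the
$|f_i|$ at them. For a sign vector $\omega$ and $0\le\delta<\varepsilon$, let
\[
Y_\omega(\delta):=\{x:\ \|x\|\le R,\ \
\omega_if_i(x)\ge\varepsilon\text{ if }\omega_i\ne0,\ \
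|f_i(x)|\le\delta\text{ if }\omega_i=0\}.
\]
These sets are compact, and they are disjoint for different $\omega$.

Two sample points with the same sign vector $\omega$ lie in different
components of $Y_\omega(0)$. The same holds in $Y_\omega(\delta)$ for all small
$\delta>0$. Otherwise the components containing both points would form a nested
family of compact connected sets, whose intersection would be a connected
subset of $Y_\omega(0)$ containing both. Fix a $\delta\in(0,\varepsilon)$ that
works for all pairs, and let
\[
\phi:=\Bigl(R^2-\sum_{t=1}^Nx_t^2\Bigr)
\prod_{i=1}^r(f_i^2-\delta^2)(f_i^2-\varepsilon^2).
\]
Treating $R^2$, $\delta^2$ and $\varepsilon^2$ as constants, this term has
length $1+2N+4L+2r\le9L$.

The polynomial $\phi$ is non-zero at each sample point. No factor of $\phi$
changes sign on a component of $\{\phi\ne0\}$, so the component containing a
sample point with sign vector $\omega$ lies inside $Y_\omega(\delta)$. Hence the
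sample points lie in distinct bounded components of $\{\phi\ne0\}$.

Since $\phi$ vanishes on the boundary of each of these components,
$\phi-w\cdot x$ has a local extremum inside each of them for all small
$w\in\R^N$. By Sard's theorem we may take $w$ to be a regular value of
$\nabla\phi:\R^N\to\R^N$. The extrema are then solutions of $\nabla\phi=w$ with
invertible Hessian, so they are isolated in $\C^N$. By
Lemma~\ref{lemma:critical} there are at most $(36eL/N)^N$ of them, and
$36e<100$.
\end{proof}

\begin{corollary}
\label{corollary:points}
If $T\ge1$ of the cells of a list of terms in $m$ variables are single points,
then the terms have total length at least $mT^{1/m}/100$.
\end{corollary}

\begin{proof}
If some variable did not occur, every cell would contain a line. So the total
length is at least $m$, and Lemma~\ref{lemma:cells} applies.
\end{proof}

\subsection{Each block must be paid for separately}

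\begin{proof}[Proof of Theorem~\ref{theorem:many}]
Let $H$ be a fair replacement, of length $L$. We may assume $L\le km^2d$, since
otherwise there is nothing to prove.

\medskip\noindent
\emph{Step 1: removing frequent variables.}
Among $x_1,\dots,x_{2m}$, the $m$ variables that occur least often in $H$ occur
at most $L/m\le kmd$ times each. Substitute real numbers with distinct slots for
the other $m$, and substitute $0$ for $y_1,\dots,y_k,z$. From now on $x$ denotes
the $m$ remaining $x$-variables.

Let $X\subset\R^m$ be the set of values of $x$ that complete the substituted
numbers to an admissible point. There are $m+c$ slots left, so
\[
|X|=\prod_{i=0}^{m-1}(m+c-i)Kd.
\]
Types partition $X$ into sets of $m!\,d^m$ points each.

\medskip\noindent
\emph{Step 2: no polynomial of low degree vanishes on all types.}
Let $Q_0(x)$ be a non-zero polynomial of degree at most $kmd$ in each variable.
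We claim that there is a type such that $Q_0$ is non-zero on at least
$(md/(2e))^m$ points of $X$ of that type.

Build a point of $X$ one coordinate at a time, keeping $Q_0$ non-zero as a
polynomial in the unassigned coordinates. After $i<m$ coordinates have been
chosen, the number of values with an unused slot is
\[
(m+c-i)Kd\ \ge\ cKd\ =\ 2kmd.
\]
At most $kmd$ of them make the polynomial vanish identically, so at least half
can be used. Thus $Q_0$ is non-zero on at least a $2^{-m}$ fraction of $X$, and
therefore on at least that fraction of some type. Since
$2^{-m}m!\,d^m\ge(md/(2e))^m$, the claim follows.

\medskip\noindent
\emph{Step 3: sorting the terms into classes.}
After Step 1, the terms of $H$ are polynomials in $x,t_1,\dots,t_k$. For
$0\le j\le k$, let $W_j$ be the subspace on which $t_{j+1},\dots,t_k$ are all
zero, so that $W_0\subset\dots\subset W_k$. The \emph{class} of a term is the
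least $j$ such that it does not vanish identically on $W_j$, or $\infty$ if
there is no such $j$. Let $L_j$ be the total length of the terms of class $j$.
The classes are disjoint, so it suffices to show that
\begin{equation}
\label{eq:class}
L_j\ge m^2d/(200e)\qquad\text{for }j=1,\dots,k.
\end{equation}

Fix such a $j$, and let $Q$ be the product of the terms of class less than $j$
(an empty product is $1$). No factor vanishes identically on $W_{j-1}$, so
neither does $Q$. By Step 1, $Q$ has degree at most $kmd$ in each $x$-variable.

\medskip\noindent
\emph{Step 4: choosing values for $t_1,\dots,t_k$.}
Set $t_{j+1}=\dots=t_k=0$. Choose real values for $t_1,\dots,t_{j-1}$ such that
\[
Q_0(x):=Q(x,t_1,\dots,t_{j-1},0,\dots,0)
\]
is a non-zero polynomial and, if $j\ge2$,
\begin{equation}
\label{eq:generic}
a_{j-1}\prod_{i=1}^S\bigl(b'_{j-1,1}-iKa_{j-1}\bigr)\ne0.
\end{equation}
Each condition excludes only a proper algebraic subset, so both can be met.

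Take the type given by Step 2 for $Q_0$, and let $(\tau,\sigma)$ be a code for
it. Let $Z\subset X$ be the set of points of that type, and let $Z'\subset Z$
consist of those where $Q_0\ne0$. Finally set $t_j=\eta\,(1,\tau,\sigma)$ with
$\eta>0$. Since $Z'$ is finite and $Q$ is continuous, we can take $\eta$ so
small that
\begin{equation}
\label{eq:nonzero}
Q(\xi,t_1,\dots,t_j,0,\dots,0)\ne0\qquad\text{for all }\xi\in Z'.
\end{equation}
Substituting these values leaves a formula $H'$ in $x$ alone.

\medskip\noindent
\emph{Step 5: $H'$ defines either $Z$ or its complement.}
Fix any $x\in\R^m$. We find the culprit at the point determined by $x$ and our
substitutions. Say we are at \emph{stage $i$} once the free variables and
$y_1=\dots=y_i=0$ have been assigned.
\begin{itemize}
\item At stage $j$, the sum $\sum_iy_it_i$ is identically zero, so $p$ is
nullified.
\item At stage $j-1$ the sum is $y_jt_j$, so $p$ has become
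$(\eta y_j)^{ES}\Delta(x,\tau,\sigma,z)$. By \eqref{eq:type}, it is nullified if
and only if $x\in Z$.
\item If $j\ge2$, then $p$ is not nullified at stage $j-2$. To see this, take
$y_{j-1}=1$, $y_j=0$ and $z=b'_{j-1,1}/a_{j-1}$. The first product in $\Delta$
vanishes, and by \eqref{eq:generic} the second does not.
\end{itemize}
So the culprit is $y_j$ when $x\notin Z$. When $x\in Z$ it is $y_{j-1}$ if
$j\ge2$, and a free variable if $j=1$. The quantifiers alternate and $y_1$ is
universal. Hence condition (a) gives $H'$ one truth value on $Z$ and the
opposite value off $Z$.

\medskip\noindent
\emph{Step 6: only class $j$ can isolate the points of $Z'$.}
In $H'$, the terms of class greater than $j$ are identically zero, because our
substitution lies in $W_j$. Let $\xi\in Z'$. By \eqref{eq:nonzero}, the terms of
class less than $j$ have constant signs on a neighborhood of $\xi$. Shrink this
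neighborhood so that it contains no other point of $Z$.

Suppose a point of the neighborhood gives the class-$j$ terms the same signs as
$\xi$ does. Then it gives every term the same sign, so $H'$ has the same truth
value there. By Step 5 the point lies in $Z$, so it is $\xi$. Thus $\{\xi\}$ is
a cell of the class-$j$ terms alone, after substitution. As
$|Z'|\ge(md/(2e))^m$, Corollary~\ref{corollary:points} gives \eqref{eq:class}.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
\emph{Case 1: $k<10$.} Use the formula of Section~\ref{section:one} with $m=n-1$
and $d=\lfloor s/(6m)\rfloor\ge1$. After we substitute $y=0$, a fair replacement
defines the complement of a set of $m!\,d^m$ points. Each of these points is
therefore a cell. By Corollary~\ref{corollary:points} the length is at least
$m^2d/(100e)\ge ns/(2400e)$, which is $\Omega(kns)$ because $k<10$.

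\emph{Case 2: $k\ge10$.} Put
\[
\kappa=\lfloor k/10\rfloor,\qquad c=\lfloor n/(7\kappa)\rfloor,\qquad
m=c\kappa,\qquad d=\lfloor s/(5m)\rfloor,
\]
and use $F_{\kappa,c,d}$. Since $k\le n$ we have $c\ge1$, and so
$n/14\le m\le n/7$. The formula therefore has at most $n$ variables. With
$E=(2\kappa^2)^{2\kappa}$, the assumption on $s$ gives
\[
9\kappa E^2\le k^{8\kappa+1}\le k^k\le d.
\]
By \eqref{eq:length}, $|p|\le5md\le s$. Finally $\kappa\ge k/20$, $m\ge n/14$
and $md\ge s/10$. So the bound $\kappa m^2d/(200e)$ of
Theorem~\ref{theorem:many} is $\Omega(kns)$.
\end{proof}

\subsection{Trading variables for length}

\begin{proof}[Proof of Theorem~\ref{theorem:tradeoff}]
Let $Z\subset\R^m$ be the set of permutations of $(0,\dots,m-1)$. These are the
points that nullify $p_m$. A fair replacement for the atom of $F_m$ is false
when $x\in Z$ and true otherwise, so $F_m$ is fair-SAT exactly when $x\notin Z$.

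\medskip\noindent
\emph{Lower bound.}
Let $\forall w[\Phi]$ be a universal translation of length $L$, and let $N$
variables occur in $\Phi$. Every $x_l$ must occur, so $m\le N\le L$. The set
where $\Phi$ is false is a union of cells, and its projection is $Z$. Each such
cell is connected, so it projects to a single point. There are therefore at
least $m!$ cells, and Lemma~\ref{lemma:cells} gives
\[
L\ \ge\ \frac{N}{100}\Bigl(\frac me\Bigr)^{m/N}
\ \ge\ \frac{m}{100e}\,\psi(N/m),
\qquad\text{where }\psi(\lambda):=\lambda m^{1/\lambda}.
\]
The function $\psi$ decreases on $(0,\ln m]$ and has its minimum, $e\ln m$, at
$\lambda=\ln m$. So $L\ge(m\ln m)/100$ for every $N$.

Now suppose $N\le rm+1$, and put $\lambda=N/m$. If $\lambda\le r$ then
$\psi(\lambda)\ge\psi(r)$. Otherwise $r<\lambda\le r+1/m$, so
$1/\lambda\ge1/r-1/m$ and $\psi(\lambda)\ge m^{-1/m}\psi(r)\ge\psi(r)/2$. In
both cases $L\ge rm^{1+1/r}/(200e)$.

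\medskip\noindent
\emph{Upper bound.}
Let $q=\lceil m^{1/r}\rceil$ and $D(u)=\prod_{i=0}^{q-1}(u-i)$. The grid
$\Gamma=\{0,\dots,q^r-1\}^m$ is finite and contains $Z$. Choose an integer
$\theta$ that is not a root of any of the non-zero polynomials $p_m(\xi,\cdot)$
with $\xi\in\Gamma\setminus Z$. Introduce variables $w_{li}$ for $1\le l\le m$
and $1\le i<r$, and let $\Psi$ be
\[
y=\theta\ \wedge\ p_m=0\ \wedge\
\bigwedge_{l=1}^m\Bigl[D\Bigl(x_l-\sum_{i=1}^{r-1}q^iw_{li}\Bigr)=0\ \wedge\
\bigwedge_{i=1}^{r-1}D(w_{li})=0\Bigr],
\]
with each $q^i$ written as one constant. The large conjunction says that each
$x_l$ has an expansion with $r$ digits in base $q$. So it can be satisfied
exactly when $x\in\Gamma$. Given this, the first two atoms can be satisfied
exactly when $x\in Z$. Hence $\forall y,w[\neg\Psi]$ is a universal translation.
It has $rm+1$ variables and length $O(rqm)=O(rm^{1+1/r})$. Taking
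$r=\lfloor\ln m\rfloor$ gives length $O(m\log m)$.
\end{proof}

\noindent\textbf{Note:}
If the quantifier may be changed, $F_m$ has the short translation
$\exists y[p_m\ne0]$. This is no remedy in general. Consider
\[
\forall y\,\bigl[(u=0\wedge\mydiv{1}{p_m}\ne0)\vee(u\ne0\wedge p_m=0)\bigr].
\]
At $u=0$ it is fair-SAT on the complement of $Z$, and at $u=1$ it is fair-SAT on
$Z$. Substituting $u=0$ in a universal translation, or $u=1$ in an existential
one, shows that the lower bounds of Theorem~\ref{theorem:tradeoff} hold for its
translations with a single block of either kind.

\section{Correctness of the guarding procedure}
\label{section:correct}

The following lemma is a version of the theorem of Heintz and Schnorr
\cite{HS}, which we prove in order to have explicit constants. We use two
standard facts. First, a non-zero polynomial of degree at most $s$ vanishes at a
uniformly random point of $\{1,\dots,D\}^b$ with probability at most $s/D$
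\cite{Schwartz}. Second, if such a polynomial does not vanish identically on an
irreducible complex variety $C$, then the components of its zero set in $C$
have dimension $\dim C-1$, and their degrees sum to at most $s\deg C$
\cite{Heintz}.

\begin{lemma}
\label{lemma:test}
Let $P(x,y)$ have degree at most $s\ge1$, where $x$ consists of $a<n$ variables
and $y$ of $b$ variables. Choose $\gamma_1,\dots,\gamma_{2n}$ independently and
uniformly from $\{1,\dots,4s^2\}^b$. With probability at least $1-1/(4s^2)$,
every $x\in\C^a$ with $P(x,\gamma_1)=\dots=P(x,\gamma_{2n})=0$ nullifies $P$.
\end{lemma}

\begin{proof}
Put $D=4s^2$, and let $V\subset\C^a$ be the set of points that nullify $P$. We
maintain a finite list of irreducible varieties, none contained in $V$, that
covers all points outside $V$ that have passed the tests so far. Initially the
list contains only $\C^a$ (if $V=\C^a$ there is nothing to prove). Give a
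variety $C$ the weight $D^{\dim C}\deg C$.

When the next point $\gamma$ is drawn, keep $C$ if $P(\cdot,\gamma)$ vanishes
identically on it. Since $C$ contains a point outside $V$, this has probability
at most $s/D$. Otherwise replace $C$ by those components of
$C\cap\{P(\cdot,\gamma)=0\}$ that are not contained in $V$. Their total weight
is at most $s/D$ times that of $C$.

Each test therefore multiplies the expected total weight by at most
$2s/D=D^{-1/2}$. After $2n$ tests it is at most $D^{a-n}\le1/D$. A non-empty
list has weight at least $1$, so the list is empty with probability at least
$1-1/D$.
\end{proof}

\begin{theorem}
Algorithm~\ref{algorithm:guard} returns a fair replacement with the stated
probability.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lemma:test} independently for $i=1,\dots,k$, taking $x$ to be
the variables before $B_i$. With probability at least $(1-1/(4s^2))^k$, each
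$G_i$ with $i\le k$ holds exactly when those variables nullify $P$, that is,
exactly when they make $A$ illegal. Also, $G_{k+1}$ holds exactly when $A$ is
illegal at the full point.

At a legal point every $G_i$ is false, so the output agrees with $A^*$ and hence
with $A$. At an illegal point, let $i$ be least such that $G_i$ is true. The
culprit is a free variable if $i=1$, and it lies in $B_{i-1}$ otherwise. By
construction the output is true exactly when $i>1$ and $B_{i-1}$ is universal.
\end{proof}

This probability is positive, so Theorem~\ref{theorem:upper} follows.

\section{Conclusion}

Brown's translation tests for nullification at every quantifier block, and each
test can involve many polynomials. Either feature might have been an accident
of the algorithm. We have shown that both come from its specification. A test
can be reduced to $O(n)$ copies of the denominator, but in the worst case it can
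be reduced no further, and combining the tests for different blocks saves only
a constant factor.

The results have limits. Theorem~\ref{theorem:lower} concerns replacements for
a single atom, with no new variables and no shared subterms. For translations
of whole formulas we have only the single-block bounds of
Theorem~\ref{theorem:tradeoff}. The bounds match when $s\ge6nk^k$. For smaller
$s\ge6n$, the lower bound holds with $k$ replaced by the largest $k'$ such that
$6n(k')^{k'}\le s$, and we do not know the right order of growth when $k$ and
$s$ are both proportional to $n$.

Finally, these are bounds on writing guards down, and they do not show that
fair-SAT is harder to decide. A cylindrical algebraic decomposition that is
sign-invariant for $P$, in the given variable order, already determines the
culprit on every cell: a partial assignment nullifies $P$ exactly when $P$
vanishes on all cells above it. A solver that applies the semantics while
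propagating truth values through such a decomposition needs no guard
polynomials at all. The factor $\Theta(kn)$ is the worst-case cost of handling
division atom by atom in a preprocessor.

\end{document}
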